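# High-Breakdown Estimation of Gaussian Location and Scatter from Incomplete Data in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Outliers and missing entries often occur in the same dataset. We consider $p$-dimensional normal data that are missing completely at random, with an arbitrary unknown distribution of patterns. A fraction $\varepsilon$ of the cases is replaced by arbitrary values, at positions independent of the patterns. We define an estimator of location and scatter that is computable in polynomial time, given $\varepsilon$ and a bound on the parameters that enters only through its logarithm. For every fixed $\varepsilon<1/2$, its Kullback–Leibler error is bounded by a constant on all but a prescribed small fraction of the patterns. For small $\varepsilon$, it estimates the law of the observed data with total variation error $O(\varepsilon\log(1/\varepsilon))$. These bounds do not depend on $p$, on the scatter matrix or on the pattern distribution. The required sample size is a polynomial, of high degree, in $p$ and $1/\varepsilon$ only. We also show that the assumption on the positions cannot simply be dropped. If outliers are placed after the patterns are seen, no polynomial-time estimator has such guarantees for any fixed $\varepsilon>0$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The proofs are in the Supplemental Material.

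## 1 Introduction

An estimator of multivariate location and scatter for contaminated and incomplete data should tolerate a large fraction of outliers, remain accurate when the variables are highly correlated, and be computable. We ask whether these three properties can be guaranteed at the same time.

Little (1988) and Frahm and Jaekel (2010) adapted monotone M-estimators to missing data. Already for complete data, the breakdown point of such estimators is of order $1/p$ (Maronna, 1976). Cheng and Victoria-Feser (2002) and Danilov, Yohai and Zamar (2012) therefore turned to bounded loss functions. The generalized S-estimator (GSE) of the latter authors is consistent at uncontaminated elliptical models, and it underlies the two-step method of Agostinelli et al. (2015). Its resistance to outliers was assessed by simulation, and it is computed by a local iteration started from subsamples. In those simulations every fast alternative start performed poorly for some correlation structure.

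For complete data, Diakonikolas et al. (2019) estimate an arbitrary normal distribution in polynomial time with total variation error $O(\varepsilon\log(1/\varepsilon))$; see also Lai, Rao and Vempala (2016). Such methods standardize the data by a preliminary scatter matrix. With missing entries each pattern needs a different standardization, and a typical pattern may occur only once. Complete cases are of no help: if 10% of the entries are deleted independently, their proportion is $0.9^p$.

Hu and Reingold (2021) estimate the mean of contaminated incomplete data in Euclidean norm. They leave open both covariance estimation and a better treatment of correlated coordinates. Ma et al. (2024) and Caramanis, Kalavasis and Kouridakis (2026) obtain further Euclidean bounds for the mean. Verchand et al. (2026) treat mean and covariance under a restricted form of contamination, with a bounded number of patterns. Lounici and Pacreau (2023) bound the covariance error in unstandardized norms. Bhattacharyya et al. (2025) obtain standardized errors for censored data without outliers, with a sample size that grows with the condition number. We know of no earlier polynomial-time estimator whose standardized error is free of both the dimension and the condition number when outliers and general missingness patterns are present.

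In this paper we give such an estimator for normal data, the *self-consistent moment estimator* (SCME). We assume that the data are missing completely at random and that the outliers do not concentrate on particular patterns. SCME has bounded error on most patterns for every $\varepsilon<1/2$, and it attains the rate $\varepsilon\log(1/\varepsilon)$ for small $\varepsilon$. When the outliers may choose their patterns, the problem remains statistically feasible but becomes NP-hard. Thus the order in which contamination and deletion occur decides whether the problem is tractable.

We use several known ideas. Sum-of-squares relaxations of moment conditions are due to Kothari, Steinhardt and Steurer (2018) and Hopkins and Li (2018), and our small-$\varepsilon$ analysis is related to that of Kothari, Manohar and Zhang (2022). Polynomial certificates of anti-concentration come from Karmalkar, Klivans and Kothari (2019) and Raghavendra and Yau (2020); Ivkov and Kothari (2022) use them for covariance matrices. Chen et al. (2020) reach breakdown point 1/2 in regression by requiring the retained cases to resemble a random subsample of the design, and we impose a similar condition on the patterns. The new ingredient is a self-consistency condition, reached by maximum determinant cutting planes. It makes one estimate serve all the patterns at once.

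Section 2 fixes the model and the loss. Section 3 defines SCME, Section 4 states its robustness properties and Section 5 concerns its computation. Section 6 contains the hardness result. Section 7 applies the theory to the simulation design of Danilov et al. (2012).

## 2 Notation

Let $p\ge2$ and let $x_1,\dots,x_n$ be i.i.d. $N(m_0,\Sigma_0)$. The patterns $u_1,\dots,u_n\in\{0,1\}^p$ are i.i.d. with an unknown distribution $G$ and are independent of the $x_i$. The entry $x_{ij}$ is observed when $u_{ij}=1$. We write $x^{(u)}$ and $\Sigma^{(u)}$ for the subvector and submatrix selected by $u$. For matrices, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product.

Put $z=(1,x')'$. The added coordinate has index 0 and is always observed. The pair $(m,\Sigma)$ is equivalent to
$$\Theta=E(zz')=\begin{pmatrix}1&m'\\ m&\Sigma+mm'\end{pmatrix}.$$
We assume that $R^{-1}I\preceq\Theta_0\preceq RI$ for a known $R\ge2$. This bound affects only the computing time, through $\log R$.

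Let $o_i\in\{0,1\}$ indicate the outliers. When $o_i=1$, the observed entries of case $i$ are replaced by arbitrary values, which may depend on the entire sample.

**Assumption A.** One of the following holds, for a known $\varepsilon\in(0,1/2)$.

(a) The set $\{i:o_i=1\}$ has at most $\varepsilon n$ elements and is independent of $(u_1,\dots,u_n)$.

(b) The pairs $(u_i,o_i)$ are i.i.d. and $P(o_i=1\mid u_i)\le\varepsilon$.

In both cases the $o_i$ may depend on the $x_i$. Case (a) covers an adversary who inspects and alters the complete data before entries are deleted. Case (b) covers every model in which the conditional law of the observed entries, given the pattern, is within total variation distance $\varepsilon$ of the normal marginal.

Since $G$ is arbitrary, only the marginals on observed patterns need be identifiable, so we measure errors pattern by pattern. Let
$$d(x,u,m,\Sigma)=(x-m)^{(u)\prime}(\Sigma^{(u)})^{-1}(x-m)^{(u)}$$
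be the partial squared Mahalanobis distance. Let $\mathrm{LRT}(\Sigma,\Sigma_0)=\mathrm{tr}(\Sigma\Sigma_0^{-1}-I)-\log\det(\Sigma\Sigma_0^{-1})$. Define
$$D_u=\mathrm{LRT}(\widehat\Sigma^{(u)},\Sigma_0^{(u)})+d(\widehat m,u,m_0,\Sigma_0).$$
This is twice the Kullback–Leibler divergence of the fitted marginal from the true one. If $\lambda_j$ are the eigenvalues of $(\widehat\Theta^{(u)})^{-1}\Theta_0^{(u)}$, put $\Delta_u^2=\sum_j(\lambda_j-1)^2$. Then
$$D_u=\sum_j(\lambda_j^{-1}-1+\log\lambda_j)\le\Delta_u^2/\lambda_{\min}.\tag{1}$$

## 3 Self-Consistent Moment Estimators

### 3.1 Standardizing Incomplete Observations

A *candidate* is an invertible lower triangular matrix $H$ of order $p+1$ whose first row is $e_0'=(1,0,\dots,0)$. It represents the parameter $HH'$. Let $H_u$ consist of row 0 and the rows selected by $u$. Define
$$\Pi_u=H_u'(H_uH_u')^{-1}H_u,\qquad \widehat y_i=H_{u_i}'(H_{u_i}H_{u_i}')^{-1}z_i^{(u_i)},$$
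where $z_i^{(u_i)}$ is the observed, possibly contaminated, vector. Write $\Pi_i=\Pi_{u_i}$. The matrix $\Pi_u$ is an orthogonal projection with $\Pi_ue_0=e_0$. The vector $\widehat y_i$ is obtained by filling in case $i$ with its best linear predictor and multiplying by $H^{-1}$.

Let $H_0$ be a candidate with $H_0H_0'=\Theta_0$, and put $\Lambda_0=H^{-1}H_0$. Let $\zeta=(1,\gamma')'$ with $\gamma\sim N(0,I_p)$. Without contamination, $\widehat y_i$ would equal
$$y_i^0=\Pi_i\Lambda_0\zeta_i,$$
where the $\zeta_i$ are independent copies of $\zeta$, independent of the patterns.

### 3.2 Moment Conditions

Fix an integer $k$ and put $\tau=(\varepsilon/p^4)^k$. We introduce three kinds of indeterminates: a square matrix $\Lambda$ with first row $e_0'$, indicators $w_i$ satisfying $w_i^2=w_i$, and vectors $v_i$. The corrected observations are
$$y_i=w_i\widehat y_i+(1-w_i)v_i.$$
For all monomials $\psi(\Pi,y)$ and $\phi(\Pi)$ of degree at most $k$ in the entries of their arguments, define the *residuals*
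$$\frac1n\sum_{i=1}^n\big[\psi(\Pi_i,y_i)-E_\zeta\,\psi(\Pi_i,\Pi_i\Lambda\zeta)\big],\qquad \frac1n\sum_{i=1}^n(1-w_i-\varepsilon)\phi(\Pi_i).\tag{2}$$
The first kind is small when the corrected sample has normal moments. The second kind is small when the discarded cases are evenly spread over the patterns.

A *pseudo-expectation* is a linear functional $\tilde E$ on polynomials of degree at most $2k+2$ in the indeterminates, reduced modulo $w_i^2=w_i$. It must satisfy $\tilde E1=1$ and $\tilde Ef^2\ge0$ whenever $\deg f\le k+1$. We call it *feasible for $H$* if:

- $\tilde Er^2\le\tau^2$ for every residual $r$ in (2);
- $\tilde E\|\Lambda\|^{2j}\le(2p+2)^j$ for $1\le j\le k$;
- $\tilde Ef^2\le(pn)^{2k+2}$ for every monomial $f$ of degree at most $k+1$.

These conditions define a semidefinite program of size $(np)^{O(k)}$. The candidate $H$ is *self-consistent* if some feasible $\tilde E$ satisfies
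$$\|\tilde E\Lambda\Lambda'-I\|\le\tau.\tag{3}$$
Thus, on average, the robust fit to the standardized data calls for no further change of $H$.

### 3.3 Definition of SCME

Write $\Theta[H]=H^{-1}\Theta(H')^{-1}$. Start with the convex set of symmetric matrices
$$\mathcal P=\{\Theta:\ \Theta_{00}=1,\ (2R)^{-1}I\preceq\Theta\preceq2RI\}$$
and repeat the following steps.

1. Let $\Theta^*$ maximize the determinant over $\mathcal P$. Compute a rational candidate $H$ with $\|\Theta^*[H]-I\|\le\tau/10$.

2. Among the $\tilde E$ feasible for $H$, minimize the squared norm of $g=\tilde E\Lambda\Lambda'-I$ to within $(\tau^2/40p)^2$.

3. If $\|g\|\le\tau$, stop and return $\widehat\Theta=HH'$.

4. Otherwise, round $g/\|g\|$ to a rational $\bar g$ with $\|\bar g\|\le1$ and error at most $\tau/(100p)$. Intersect $\mathcal P$ with the halfspace $\langle\bar g,\Theta[H]-I\rangle\ge\tau/2$.

SCME is the pair $(\widehat m,\widehat\Sigma)$ corresponding to $\widehat\Theta$. If a step fails, or the time bound of Theorem 3 is exceeded, we return $(0,I)$.

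## 4 Robustness of SCME

Theorem 1 (proved in Section S2) shows that the error stays bounded up to 50% contamination. Assumption A becomes weaker as $\varepsilon$ grows, so the restriction $\varepsilon\ge1/4$ loses nothing.

**Theorem 1.** *Let $1/4\le\varepsilon<1/2$ and $\beta>0$. There are $k$, $c$ and $K$, depending only on $\varepsilon$ and $\beta$, with the following property. In the model of Section 2, if Assumption A holds and $n\ge p^c$, then with probability at least $1-n^{-1/4}$ SCME satisfies*
$$G\{u:D_u\le K\}\ge1-\beta .$$

A bound on $D_u$ excludes divergence of the location, and both explosion and implosion of the scatter, on the pattern $u$. In this sense SCME has breakdown point 1/2. The value is optimal, because an equal mixture of two distant normal distributions is a 1/2-contamination of each of them.

Theorem 2 (proved in Section S3) gives the rate for small contamination.

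**Theorem 2.** *There are absolute constants $\varepsilon_0$, $k$, $c$ and $K$ with the following property. In the model of Section 2, if Assumption A holds with $\varepsilon\le\varepsilon_0$ and $n\ge(p/\varepsilon)^c$, then with probability at least $1-n^{-1/4}$ SCME satisfies*
$$(E_G\Delta_u^4)^{1/4}\le K\varepsilon\log(1/\varepsilon).$$
*Consequently, the fitted and true laws of $(u,x^{(u)})$, both taken with $u\sim G$, are within total variation distance $2K\varepsilon\log(1/\varepsilon)$.*

The full parameter is recovered when the data carry information about it. Let $\Pi_u^0$ be the projection $\Pi_u$ for $H=H_0$, and define
$$\omega=\min\{E_G\|\Pi_u^0V\Pi_u^0\|^2:\ V=V',\ V_{00}=0,\ \|V\|=1\}.$$
This is the smallest ratio of observed to complete Fisher information. Equivalently, $1-\omega$ is the largest fraction of missing information in the sense of Dempster, Laird and Rubin (1977).

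**Corollary 1.** *In Theorem 2, suppose that $\omega>0$ and $\delta:=K\varepsilon\log(1/\varepsilon)\le\omega^{3/4}/8$. Then, on the same event,*
$$\mathrm{LRT}(\widehat\Sigma,\Sigma_0)+(\widehat m-m_0)'\Sigma_0^{-1}(\widehat m-m_0)\le16\,\omega^{-3/2}\delta^2 .$$

## 5 Computation of SCME

Theorem 3 is proved in Section S4.

**Theorem 3.** *For fixed $k$, SCME can be computed with a number of bit operations polynomial in $n$, $p$, $1/\varepsilon$ and $\log R$. On the events in Theorems 1 and 2, the iteration ends at Step 3 within this time.*

**Remark 1.** The exponents are large, and in Theorem 1 they depend on $\varepsilon$ and $\beta$. We do not propose SCME as a practical substitute for GSE. Our proofs also use normality, whereas the consistency of GSE holds for general elliptical families.

## 6 Outliers That Depend on the Patterns

We now let an adversary alter the observed entries of at most $\varepsilon n$ cases *after* seeing the incomplete data. Let $G_q$ be the pattern distribution under which each entry is observed independently with probability $q$. Theorem 4 (proved in Section S5) rules out even a very crude estimate of location with known scatter.

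**Theorem 4.** *Fix a rational $q\in(0,1)$ and any $\varepsilon,\delta>0$, and let $G=G_q$. Suppose that a randomized algorithm is given $R$, a rational $\Sigma_0$, and a number $n$ of cases that is polynomial in $p$ and $\log R$. Suppose that it runs in polynomial time and that, for all parameters satisfying the bound $R$ and against every such adversary, it returns with probability at least 2/3 a vector $\widehat m$ satisfying*
$$G_q\{u:d(\widehat m,u,m_0,\Sigma_0)\le4^p\}\ge\delta .$$
*Then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

The hard instances have condition numbers as large as $2^{\mathrm{poly}(p)}$. Theorems 1 and 3 cover such matrices in polynomial time.

**Remark 2.** The obstacle is computational. Take a net of $(pR/\varepsilon)^{O(p)}$ location vectors that approximates every model within total variation $\varepsilon$. Apply the minimum distance estimator of Yatracos (Devroye and Lugosi, 2001, Chapter 6) to the laws of $(u,x^{(u)})$. With $n\ge Cp\log(pR/\varepsilon)/\varepsilon^2$, the clean frequencies of all its test sets are accurate to within $\varepsilon$ with probability at least 2/3. The adversary changes them by at most $\varepsilon$. The total variation error is therefore $O(\varepsilon)$, so $d(\widehat m,u,m_0,\Sigma_0)\le1$ on a fraction $1-O(\varepsilon)$ of the patterns.

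## 7 Example

Danilov et al. (2012) use the equicorrelation matrices $\Sigma_0=(1-r)I+r\mathbf 1\mathbf 1'$ with 10% of missing entries, and they report LRT distances as $r$ increases. Let $0\le r<1$, and let each entry be missing independently with probability $\pi$.

Given $u$, with $|u|$ observed entries, the conditional covariance matrix of the missing entries is $(1-r)I+b_u\mathbf 1\mathbf 1'$, where $b_u=r(1-r)/(1-r+r|u|)$. We have $b_u\le r$ always, and $b_u\le1-r$ when $|u|\ge1$. Pad this matrix with zeros to order $p$. By exchangeability, its expectation is at most
$$2\pi(1-r)I+\pi^2r\mathbf 1\mathbf 1'\preceq2\pi\Sigma_0 .$$
This says that $E_G(I-\Pi_u^0)\preceq2\pi I$. Since $\|V\|^2-\|\Pi V\Pi\|^2\le2\,\mathrm{tr}(V^2(I-\Pi))$, we obtain $\omega\ge1-4\pi$.

For $\pi=0.1$, under Assumption A with small $\varepsilon$ and $n\ge(p/\varepsilon)^c$, Corollary 1 gives
$$\mathrm{LRT}(\widehat\Sigma,\Sigma_0)\le C\varepsilon^2\log^2(1/\varepsilon)$$
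with probability at least $1-n^{-1/4}$. One constant $C$ serves for all $p$, all $r<1$ and all values of the outliers.

## 8 Supplemental Material

The Supplemental Material follows the references. Section S1 collects the lemmas. Sections S2 to S5 prove Theorems 1 to 4, with Corollary 1 in Section S3.

---

# Supplemental Material

## S1 Preliminary Lemmas

**Notation.** We may declare additional cases to be outliers without altering them. So we assume that there are exactly $\lfloor\varepsilon n\rfloor$ outliers in case (a), and that $P(o_i=1\mid u_i)=\varepsilon$ in case (b). A bar over an expression denotes its average over $i$. The letter $C$ denotes absolute constants. For a candidate $H$ and a pattern $u$, put $\Pi=\Pi_u$ and
$$A=\Pi\Lambda_0\Lambda_0'\Pi,\quad B=\Pi\Lambda\Lambda'\Pi,\quad M=A-\Pi,\quad N=B-\Pi,\quad a=\|M\|.$$
On the range of $\Pi$, the eigenvalues of $A$ are those of $(H_uH_u')^{-1}\Theta_0^{(u)}$. Hence $a=\Delta_u$ when $HH'=\widehat\Theta$. Put
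$$X^0=y^{0\prime}My^0-\mathrm{tr}M,\qquad \ell=C_1\log(1/\varepsilon),$$
where $C_1$ is a large absolute constant.

For a symmetric $V$ not depending on $\zeta$, the usual formula for normal quadratic forms gives
$$E_\zeta(y'Vy)=\langle V,B\rangle,\qquad \mathrm{Var}_\zeta(y'Vy)=2\,\mathrm{tr}(VBVB)-2(e_0'BVBe_0)^2,\tag{4}$$
where $y=\Pi\Lambda\zeta$. We have used $\Pi\Lambda e_0=Be_0$. The same formulas hold with $\Lambda_0$ and $A$.

**Lemma 1.** *For each $k$ there is $c$ such that, if $n\ge(p/\varepsilon)^c$, the following event $\Omega$ has probability at least $1-n^{-1/4}$. We have $\max_i\|\zeta_i\|^2\le n$. Moreover, for every candidate with $\|\Lambda_0\|^2\le2p+2$ and all monomials $\psi,\phi$ of degree at most $k$:*

*(i) both $\overline{\psi(\Pi,y^0)}$ and $\overline{E_\zeta\psi(\Pi,\Pi\Lambda_0\zeta)}$ are within $\tau/4$ of their common expectation;*

*(ii) $|\overline{(o-\varepsilon)\phi(\Pi)}|\le\tau/2$;*

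*(iii) $\overline{\big((X^0)^2-\ell^2(a^2+a^4)\big)_+}\le\varepsilon\,\overline{(a^2+a^4)}+\tau$.*

**Proof.** Given $u$, $X^0$ is a quadratic polynomial in normal variables. By (4), $E(X^0)^2\le2a^2(1+a)^2+a^4\le5(a^2+a^4)$. Such polynomials have exponential tails on the scale of their $L_2$ norm (Janson, 1997, Theorem 6.7). Therefore (iii) holds in expectation, without $\tau$, if $C_1$ is large. It remains to control deviations uniformly in $H$.

There are $(2p)^{O(k)}$ classes of functions to consider, each indexed by the at most $(p+1)^2$ entries of $H$. For a fixed data point, membership in the subgraph is a Boolean combination of $O(1)$ polynomial inequalities in $H$, of degree $O(kp)$. A class with $b$ parameters defined by $s$ inequalities of degree $D$ has VC dimension $O(b\log(sD))$ (Goldberg and Jerrum, 1995). So each class has dimension $\nu=O(p^2\log(kp))$.

Since $\|y^0\|\le\sqrt{2p+2}\,\|\zeta\|$, each class has an envelope $F$ with $\|F\|_2\le(2kp)^{O(k)}$. The expected supremum of the deviations of its averages is at most $C\|F\|_2\sqrt{\nu/n}$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). For (ii) in case (a), condition on the set of outliers and apply this bound to that set and to its complement.

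By Markov's inequality, (i)–(iii) fail with probability at most $(2kp)^{O(k)}/(\tau\sqrt n)$. The bound on the $\zeta_i$ follows from the chi-squared tail. ∎

**Lemma 2.** *On $\Omega$, the iteration stops after at most $1+72(p+1)\tau^{-2}\log(2R)$ rounds. The final candidate is self-consistent and satisfies $\|\Lambda_0\|^2\le2p+2$.*

**Proof.** We show by induction that $\Theta_0\in\mathcal P$. Optimality of $\Theta^*$ gives
$$\mathrm{tr}(\Theta^{*-1}\Theta)\le p+1\qquad\text{for all }\Theta\in\mathcal P.\tag{5}$$
Hence $\|\Lambda_0\|^2=\mathrm{tr}((HH')^{-1}\Theta_0)\le1.1(p+1)$. By Lemma 1, evaluation at $\Lambda=\Lambda_0$, $w_i=1-o_i$, $v_i=y_i^0$ is a feasible pseudo-expectation.

The feasible values of $g$ form a convex set. It lies in the ball of radius $5p$ and contains $g_0=\Theta_0[H]-I$. Compare the computed $g$ with $g+t(g_0-g)$, where $t=\tau^2/(400p^2)$. This gives $\langle g,g_0-g\rangle\ge-\tau^2/4$. If $\|g\|>\tau$, it follows that
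$$\langle\bar g,g_0\rangle\ge0.75\tau-0.05\tau=0.7\tau.\tag{6}$$
So $\Theta_0$ survives the cut.

Every surviving $\Theta$ has $\|\Theta[H]-\Theta^*[H]\|\ge0.4\tau$. The eigenvalues $\mu_j$ of $\Theta^{*-1}\Theta$ therefore satisfy $\sum(\mu_j-1)^2\ge\tau^2/9$. Using (5) and $\mu-1-\log\mu\ge\min\{1,(\mu-1)^2\}/4$, we get
$$\log\det\Theta^*-\log\det\Theta\ge\sum_j(\mu_j-1-\log\mu_j)\ge\tau^2/36 .$$
The range of $\log\det$ on the initial set has length at most $2(p+1)\log(2R)$, and the bound on the number of rounds follows. ∎

From now on we work on $\Omega$, with the final $H$ and a feasible $\tilde E$ satisfying (3). For polynomials, write $f\preceq h$ if $h-f$ is a sum of squares in the indeterminates, with the data held fixed. Products of sums of squares are sums of squares. Lagrange's identity gives
$$\langle U,V\rangle^2\preceq\|U\|^2\|V\|^2,\qquad \|UV\|^2\preceq\|U\|^2\|V\|^2,$$
and we also have $\mathrm{tr}(U^2)\preceq\|U\|^2$.

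**Lemma 3.** *If $F(s,t)$ is a homogeneous polynomial that is nonnegative for $s,t\ge0$, and if $f,h\succeq0$, then $F(f,h)\succeq0$.*

**Proof.** A polynomial that is nonnegative on $[0,\infty)$ can be written as $\sigma_0(s)+s\sigma_1(s)$, with $\sigma_0,\sigma_1$ sums of squares and with no increase in degree. Apply this to $F(s,1)$ and homogenize. ∎

In particular, Young's inequality with integer exponents holds in the order $\preceq$ for sums of squares.

Put $e_i=w_i(1-o_i)$, and omit the index $i$ from now on. For an expression $f$ in $\Pi,\Lambda,y,y^0,e$, define
$$\mathcal Lf=\frac1n\sum_{i=1}^n\tilde Ef_i .$$
Call a polynomial *tame* if its degree is at most $k$ and its absolute coefficients sum to at most $p^k$. Here $\Lambda_0$ is regarded as a constant.

Each of Sections S2 and S3 uses finitely many polynomials. They are built by a number of matrix operations that does not depend on $p$, and the entries of $\Lambda_0$ are at most $\sqrt{2p+2}$. So they are tame, and all sums of squares used have admissible degree, once $k$ is large enough. We always choose $k$ last. Put
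$$\eta=p^{3k}\tau=(\varepsilon/p)^k.$$
The constants in $O(\eta)$ never depend on $p$ or $k$.

**Lemma 4.** *$\mathcal L$ is nonnegative on sums of squares. Also $e^2=e$ and $ef(y)=ef(y^0)$. For tame $f$, $h$ and $P$:*

*(i) $\mathcal Lf(\Pi,\Lambda,y)=\mathcal LE_\zeta f(\Pi,\Lambda,\Pi\Lambda\zeta)+O(\eta)$, and likewise with $y^0$ and $\Pi\Lambda_0\zeta$;*

*(ii) if $h(\Pi,\Lambda)\succeq0$, then $\mathcal L(1-e)h\le2\varepsilon\mathcal Lh+O(\eta)$;*

*(iii) $\mathcal L\langle P(\Pi),N\rangle=O(\eta)$ for a matrix polynomial $P$;*

*(iv) $\mathcal Lh(\Pi)=E_Gh(\Pi_u)+O(\eta)$.*

**Proof.** The first statements follow from the definitions. For (i), expand $f$ in monomials. The difference is a combination of terms $\tilde E(\mu r)$, where $\mu$ is a monomial in $\Lambda$ and $r$ is a residual. By the Cauchy–Schwarz inequality, each term is at most $(2p+2)^{k/2}\tau$ in absolute value. For $y^0$, use Lemma 1(i) in place of the residuals.

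For (ii), note that $(1-w)+o-(1-e)=o(1-w)$ is idempotent, hence a square. The second kind of residual and Lemma 1(ii) show that $\mathcal L(1-w)h$ and $\mathcal L\,oh$ both equal $\varepsilon\mathcal Lh+O(\eta)$.

Part (iii) follows from $\|\tilde EN_i\|\le\tau$, which is a consequence of (3). Part (iv) follows from Lemma 1(i). ∎

**Lemma 5.** *For every $\alpha>0$ there is a polynomial $q$ with $q(0)=1$ such that $E\,q(Z^2)^2\le\alpha/4$ for every normal, possibly degenerate, $Z$ with $EZ^2=1$.*

**Proof.** The densities of these variables are uniformly bounded on $[-1/4,1/4]$. Thus $f(x)=\sin(Tx)/(Tx)$ satisfies $Ef(Z)^2\le\alpha/16$ for a suitable $T$. Its Taylor polynomial of degree $2j$ has the form $q(x^2)$ and differs from $f$ by at most $4^{-j}\exp(2T|x|)$. Since $E\exp(4T|Z|)$ is uniformly bounded, a large $j$ suffices. ∎

The next lemma compares the true and fitted second moments in all directions that are polynomial in the pattern.

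**Lemma 6.** *There are $j$ and $K\ge1$, depending only on $\varepsilon<1/2$, with the following property. Let $U$ be a square matrix polynomial in $(\Pi,\Lambda)$, and put $s=\mathrm{tr}(U'AU)$ and $t=\mathrm{tr}(U'BU)$. For $m\ge2j$, and for $k$ large enough that the expressions involved are tame,*
$$\mathcal Ls^m\le K\mathcal Ls^{m-1}t+O(\eta),\qquad \mathcal Lt^m\le K^m\mathcal Ls^m+O(\eta).$$

**Proof.** Let $\alpha=1-2\varepsilon$. Take $q$ from Lemma 5, of degree $j\ge1$, and put $Q(x,s)=s^jq(x/s)$. Since $q(0)=1$, there is $K_0$ such that $1\le2q(x)^2+K_0x$ for all $x\ge0$.

For a vector $g$, put $b=Ug$ and
$$s_g=b'Ab,\qquad t_g=b'Bb,\qquad Z^0=(b'y^0)^2,\qquad Z=(b'y)^2.$$
By Lemma 3,
$$s_g^{2j}\preceq2Q(Z^0,s_g)^2+K_0s_g^{2j-1}Z^0 .$$
Multiply by $eW$, where $W=s^{m-2j}$. In the last term replace $eZ^0$ by $eZ$. Then drop $e$ from the right side and average over $g\sim N(0,I)$. Lemma 4(i) and (ii) give
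$$\alpha\,\mathcal LWE_gs_g^{2j}\le2\,\mathcal LWE_gE_\zeta Q\big((b'\Pi\Lambda_0\zeta)^2,s_g\big)^2+K_0\,\mathcal LWE_gs_g^{2j-1}t_g+O(\eta).$$

The variable $b'\Pi\Lambda_0\zeta$ is normal. Its squared mean and its variance are sums of squares, and they add up to $s_g$. Its even moments are homogeneous polynomials in these two quantities. Lemmas 3 and 5 therefore give $E_\zeta Q^2\preceq(\alpha/4)s_g^{2j}$. Hence
$$\mathcal LWE_gs_g^{2j}\le(2K_0/\alpha)\,\mathcal LWE_gs_g^{2j-1}t_g+O(\eta).\tag{7}$$

Write $s_g=g'Sg$ and $t_g=g'Tg$. Here $S=F'F$ and $T=\tilde F'\tilde F$, with $F=\Lambda_0'\Pi U$ and $\tilde F=\Lambda'\Pi U$. Both $\mathrm{tr}S^h$ and $\mathrm{tr}(S^hT)$ are squared norms of products of these factors and their transposes. Thus
$$0\preceq\mathrm{tr}S^h\preceq s^h\quad(h\ge1),\qquad 0\preceq\mathrm{tr}(S^hT)\preceq s^ht\quad(h\ge0).$$
By Isserlis' formula, each expectation over $g$ in (7) is a sum of $(4j-1)!!$ products of such traces. On the left, one of these products is $s^{2j}$. It follows that
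$$s^{2j}\preceq E_gs_g^{2j},\qquad E_gs_g^{2j-1}t_g\preceq(4j-1)!!\,s^{2j-1}t .$$
Substituting in (7) proves the first inequality.

The argument is symmetric in $(y^0,\Lambda_0)$ and $(y,\Lambda)$. So also $\mathcal Lt^m\le K\mathcal Lt^{m-1}s+O(\eta)$. The second inequality follows from $mKt^{m-1}s\preceq(m-1)t^m+(Ks)^m$. ∎

## S2 Proof of Theorem 1 (Breakdown)

Let $\alpha=1-2\varepsilon$, take $j$ and $K$ from Lemma 6, and let $m\ge2j$. We first bound $a$ and then the smallest eigenvalue of $A$.

**Step 1.** Put
$$T_0=\mathrm{tr}(MAMA),\qquad T_1=\mathrm{tr}(MAMB),\qquad T_2=\mathrm{tr}(MBMB).$$
In Lemma 6, the choice $U=M\Lambda_0$ gives $(s,t)=(T_0,T_1)$. The choice $U=M\Lambda$ gives $(s,t)=(T_1,T_2)$.

Since $M$ and $A$ commute, $\mathrm{tr}(M^2A)\le a\|MA\|=aT_0^{1/2}$. By Lemmas 6 and 4(iii),
$$\mathcal LT_0^m\le K\mathcal LT_0^{m-1}\mathrm{tr}(M^2A)+O(\eta)\le K\mathcal LT_0^{m-1/2}a+O(\eta).$$
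Here $T_0$ and $a$ are real numbers for each $i$. Young's inequality, followed by two applications of the second part of Lemma 6, gives
$$\mathcal LT_0^m\le K^{2m}\mathcal La^{2m}+O(\eta),\qquad \mathcal LT_2^m\le K^{4m}\mathcal La^{2m}+O(\eta).\tag{8}$$

Let $\xi^0=y^{0\prime}My^0-\langle M,A\rangle$ and $\xi=y'My-\langle M,B\rangle$. Then $e(\xi-\xi^0)=e(a^2-\langle M,N\rangle)$. By Lemma 4 and (4),
$$\begin{aligned}\alpha\,\mathcal La^{4m-4}(a^2-\langle M,N\rangle)^2&\le\mathcal La^{4m-4}(\xi-\xi^0)^2+O(\eta)\\&\le4\,\mathcal La^{4m-4}(T_0+T_2)+O(\eta).\end{aligned}$$
By Lemma 4(iii), the left side is at least $\alpha\mathcal La^{4m}-O(\eta)$. For $T=T_0$ and $T=T_2$, use
$$(8/\alpha)a^{4m-4}T\preceq(1-1/m)a^{4m}+(8T/\alpha)^m/m .$$
Together with (8), this yields
$$\mathcal La^{4m}\le(8K^4/\alpha)^m\mathcal La^{2m}+O(\eta).$$
Put $K_1=2(8K^4/\alpha)^{1/2}$. The Cauchy–Schwarz inequality and Lemma 4(iv) now give, for large $k$,
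$$E_Ga^{4m}\le K_1^{4m}.\tag{9}$$
Note that $K_1$ does not depend on $m$. In particular $G\{a>2K_1\}\le16^{-m}$.

**Step 2.** Let $K_2=1+2K_1$. For an integer $l\ge1$, apply Lemma 6 to $U=M(\Pi-A/K_2)^l$. With sums over the eigenvalues of $A$ on the range of $\Pi$,
$$s=\sum\lambda(\lambda-1)^2(1-\lambda/K_2)^{2l},\qquad t_0:=\|U\|^2=\sum(\lambda-1)^2(1-\lambda/K_2)^{2l}.$$
We have $t-t_0=\langle UU',N\rangle$ and $t^{2j}\succeq t_0^{2j}+2jt_0^{2j-1}(t-t_0)$. By Lemmas 6 and 4,
$$E_Gt_0^{2j}\le K^{2j}E_Gs^{2j}+O(\eta).\tag{10}$$

If $a\le2K_1$, all the eigenvalues lie in $(0,K_2]$. Then $\lambda(1-\lambda/K_2)^{2l}\le K_2/(2l)$, so $s\le2K_1^2K_2/l$.

If $a>2K_1$, then $s\le(2a)^{2l+3}$. Let $J=2j(2l+3)$ and $4m\ge J$. By (9), these patterns contribute at most $(4K_1)^J16^{-m}$ to $E_Gs^{2j}$.

On the other hand, $\lambda_{\min}\le1/(4l)$ implies $t_0\ge(3/4)^2(1-1/(4l))^{2l}\ge1/4$. Hence (10) gives
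$$G\{\lambda_{\min}\le1/(4l)\}\le(4K)^{2j}\big[(2K_1^2K_2/l)^{2j}+(4K_1)^J16^{-m}\big]+O(\eta).$$
Choose $l$, then $m$, and finally $k$, so that this bound plus $16^{-m}$ is at most $\beta$. On the remaining patterns, (1) gives $D_u\le16\,lK_1^2$. Lemma 1 supplies the sample size and the probability. ∎

## S3 Proof of Theorem 2 (Rate) and of Corollary 1

We take $\varepsilon$ smaller than an absolute constant and $k\ge5$, so that $\eta\le\varepsilon^5$. Let
$$V=A-B,\qquad \rho^4=\mathcal L\|V\|^4,\qquad r^4=\mathcal La^4.$$
Since $\|\tilde EV_i-M_i\|\le\tau$, the Cauchy–Schwarz inequality for $\tilde E$ gives $r\le\rho+\tau$.

**Step 1: $\rho^2\le C\varepsilon$.** Let $\xi^0=y^{0\prime}Vy^0-\langle V,A\rangle$ and $\xi=y'Vy-\langle V,B\rangle$. Then $e(\xi-\xi^0)=e\|V\|^2$. By Lemma 4(i), $\mathcal L\|V\|^2(\xi-\xi^0)=O(\eta)$. Therefore
$$\begin{aligned}\mathcal Le\|V\|^4&=-\mathcal L(1-e)\|V\|^2(\xi-\xi^0)+O(\eta)\\&\le\frac1{8\varepsilon}\mathcal L(1-e)\|V\|^4+2\varepsilon\,\mathcal L(\xi-\xi^0)^2+O(\eta).\end{aligned}$$
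We have $\mathrm{tr}(VBVB)\preceq\|V+VN\|^2\preceq2\|V\|^2(1+\|N\|^2)$, and similarly for $A$ and $M$. Also
$$\|N\|^2\preceq2\|V\|^2+2a^2.\tag{11}$$
Using (4) and Lemma 4(ii), we obtain
$$\rho^4/2\le16\varepsilon\,\mathcal L\|V\|^2(2+3a^2+2\|V\|^2)+O(\eta/\varepsilon)\le C\varepsilon(\rho^2+\rho^4)+C\varepsilon^4 .$$
Thus $\rho^2\le C\varepsilon$, and in particular $r\le1$.

**Step 2.** Let $X=y'My-\mathrm{tr}M$, so that $eX=eX^0$. By Lemma 4(i) and (iii), $\mathcal La^2X^0=r^4+O(\eta)$ and $\mathcal La^2X=O(\eta)$. Hence
$$\begin{aligned}r^4&=\mathcal L(1-e)a^2(X^0-X)+O(\eta)\\&\le r^4/4+4\varepsilon\,\mathcal L(1-e)\big((X^0)^2+X^2\big)+O(\eta/\varepsilon).\end{aligned}\tag{12}$$
Moreover,
$$\mathcal L(1-e)X^2=\mathcal L(1-e)(X^0)^2+\mathcal LX^2-\mathcal L(X^0)^2.\tag{13}$$

Since $0\le\tilde E(1-e_i)\le1$, Lemmas 1(iii) and 4(ii) give
$$\mathcal L(1-e)(X^0)^2\le(2\varepsilon\ell^2+\varepsilon)\mathcal L(a^2+a^4)+O(\ell^2\eta)\le C\varepsilon\ell^2r^2+O(\ell^2\eta).\tag{14}$$

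Next, by (4),
$$\mathcal LX^2\le\mathcal L\big[2a^2+4\,\mathrm{tr}(M^2N)+2\,\mathrm{tr}(MNMN)+\langle M,N\rangle^2\big]+O(\eta).$$
The term linear in $N$ is $O(\eta)$ by self-consistency. By (11) and Step 1, the last two terms contribute at most $3\mathcal La^2\|N\|^2\le6r^4+C\varepsilon r^2$.

For a lower bound on $\mathcal L(X^0)^2$, note first that $\mathrm{tr}(MAMA)\ge a^2-2a^3$. We have $M_{00}=0$ and $(Ae_0)(Ae_0)'\preceq A$ as matrices. These facts imply $1+\|Me_0\|^2\le1+a$. Consequently
$$|e_0'AMAe_0|\le(2+a)\|Me_0\|^2\le3a^2 .$$
By (4), $\mathcal L(X^0)^2\ge2\mathcal La^2-4r^3-18r^4-O(\eta)$. Therefore
$$\mathcal LX^2-\mathcal L(X^0)^2\le C(r^3+\varepsilon r^2)+O(\eta).\tag{15}$$

Substituting (13)–(15) in (12) gives
$$r^4\le C\varepsilon r^3+C\varepsilon^2\ell^2r^2+C\varepsilon^4 ,$$
so $r\le C\varepsilon\ell$. By Lemma 4(iv), $E_G\Delta_u^4=r^4+O(\eta)$, which proves the first assertion. The polynomials used do not depend on $\varepsilon$, so $k$ is an absolute constant.

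By (1) and Pinsker's inequality, the total variation error on pattern $u$ is at most $2\Delta_u$. (The bound is trivial when $\Delta_u>1/2$.) Averaging over $u$ proves the second assertion. ∎

**Proof of Corollary 1.** Put $V=\widehat\Theta[H_0]-I$ and $b_u=\|\Pi_u^0V\Pi_u^0\|$. Then $V_{00}=0$ and $b_u^2=\sum_j(\lambda_j^{-1}-1)^2$. Thus $b_u\le2\Delta_u$ whenever $\Delta_u\le1/2$.

Since $b_u\le\|V\|$ and $E_Gb_u^2\ge\omega\|V\|^2$, we have $b_u^2\ge\omega\|V\|^2/2$ with probability at least $\omega/2$. By Markov's inequality, $\Delta_u\le(4/\omega)^{1/4}\delta\le1/2$ with probability at least $1-\omega/4$. Some pattern has both properties, and so
$$\|V\|^2\le16\,\omega^{-3/2}\delta^2\le1/4 .$$
The loss in the corollary equals $\mathrm{tr}V-\log\det(I+V)$, which is at most $\|V\|^2$. ∎

## S4 Proof of Theorem 3 (Computation)

We use the following form of the ellipsoid method (Grötschel, Lovász and Schrijver, 1988). Suppose that a convex set has a polynomial-time separation oracle, contains a ball of radius $2^{-b}$ and lies in a ball of radius $2^b$. Then a convex function with polynomial-time value and gradient oracles, and Lipschitz constant at most $2^b$, can be minimized over the set to accuracy $2^{-b}$, in time polynomial in $b$ and the dimension.

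By (6), on $\Omega$ every set $\mathcal P$ contains a ball of radius $\tau/(20R)$ about $\Theta_0$ in the hyperplane $\Theta_{00}=1$. The log determinant is strongly concave on $\mathcal P$, with modulus $(2R)^{-2}$. So Step 1 takes polynomial time. Both $H$ and $\bar g$ can be rounded to $O(\log(pR/\tau))$ digits, so the sizes of the numbers do not accumulate.

The feasible set in Step 2 is bounded by its third group of constraints. The point evaluation in Lemma 2 satisfies the three groups of constraints with slack. Mix it, with weight $2^{-\mathrm{poly}}$, with the uniform distribution on $w\in\{0,1\}^n$ and on the unit cube in the other indeterminates. That distribution has a positive definite moment matrix with rational entries of polynomial size. Hence the feasible set contains a ball of radius $2^{-\mathrm{poly}}$, and Step 2 takes polynomial time. The number of rounds is polynomial by Lemma 2.

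Finally, the data need only be read to polynomially many digits. Clip the entries at $\pm2nR$, which changes no clean case on $\Omega$, and round them. The averages in Lemma 1(i) and (iii) change by less than $\tau/10$, which is within the slack of every argument above. ∎

## S5 Proof of Theorem 4 (Hardness)

The notation in this section is independent of that in Sections S1–S4. We use the following theorem of Guruswami and Raghavendra (2009). For every $\varepsilon'>0$, given integer equations $a_j'y=b_j$, $1\le j\le M$, in $N$ unknowns, it is NP-hard to distinguish between these cases:

- YES: some integer $y$ violates at most $\varepsilon'M$ equations.
- NO: every real $y$ violates at least $M/2$ equations.

Our construction hides $y$ by a variant of the secret sharing of Shamir (1979). Hirahara (2022) also uses secret sharing to prove NP-hardness of a learning problem.

**Lemma 7.** *Fix $q$ and $\gamma>0$. For a suitable $\varepsilon'$, an instance can be mapped in polynomial time to a dimension $p$, an integer matrix $J$ with $p$ rows, and a polynomial-time function $\sigma:\{0,1\}^p\to\mathbb Z^p$ with the following property. Say that $x$ agrees with $u$ if $(x-\sigma(u))^{(u)}$ is in the column space of $J_u$, the submatrix of rows selected by $u$.*

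*(i) In the YES case, some rational $x$ of polynomial size agrees with $u\sim G_q$ with probability at least $1-\gamma$.*

*(ii) In the NO case, every real $x$ agrees with probability at most $\gamma$.*

**Proof.** It suffices to prove (ii) with 0.9 in place of $\gamma$, and (i) for arbitrary $\gamma$. Indeed, if several copies of the construction are placed side by side, the probabilities of agreement multiply.

*Construction.* Repeating equations if necessary, let $h$ be the largest positive integer with $Mq^{2h}\ge4$. Then $Mq^{2h}<4/q^2$. By the Berry–Esseen theorem we can choose $T=O(N^2)$, with $K=\lfloor qT\rfloor\ge N$, such that
$$P\{\mathrm{Bin}(T,q)\le K-N\}\ge1/3,\qquad P\{\mathrm{Bin}(T,q)>K\}\ge1/3 .$$
Let $L\ge8$ be a constant. The coordinates consist of $L$ *blocks* of size $T$, and of *cells* $(j,l)$ of size $h$, for $1\le j\le M$ and $0\le l\le L$. Let $P_{jl}(x)$ be the sum of $x$ over cell $(j,l)$.

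Let $\mathcal W$ be the space of vectors $x$ with the following two properties. First, block $l$ lists the values $f_l(1),\dots,f_l(T)$ of a polynomial of degree less than $K$. Second, if $z_l$ is the vector of the $N$ highest of its $K$ coefficients, then
$$P_{jl}(x)-P_{j,l-1}(x)=a_j'z_l\qquad\text{for all }j\text{ and }1\le l\le L .$$
Put $y(x)=\sum_lz_l$. The columns of $J$ form a basis of $\{x\in\mathcal W:y(x)=0\}$.

Call a block *hidden* if at most $K-N$ of its coordinates are observed. Call a cell *open* if all its coordinates are observed. Let $l^*$ be the first hidden block, with $l^*=1$ if there is none. The latter event has probability at most $(2/3)^L$. The vector $\sigma(u)$ has $b_j$ in the first coordinate of each cell $(j,l)$ with $l\ge l^*$, and it is zero elsewhere.

*(i)* Take a rational $y$ of polynomial size that violates at most $\varepsilon'M$ equations. Take $x\in\mathcal W$ of polynomial size with $y(x)=y$. Suppose that some block is hidden and that no violated equation has two open cells. This fails with probability at most
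$$(2/3)^L+2\varepsilon'(L+1)^2/q^2,$$
which is at most $\gamma$ for suitable $L$ and $\varepsilon'$.

We construct $\tilde x\in\mathcal W$ with $y(\tilde x)=y$ and $\tilde x^{(u)}=\sigma(u)^{(u)}$. Set $f_l=0$ for $l\ne l^*$. Give $f_{l^*}$ the highest coefficients $y$, and choose its other $K-N$ coefficients so that it vanishes at the observed points. The cell sums must then be $c_j+(a_j'y)\mathbf 1\{l\ge l^*\}$, where $c_j$ is free.

For a satisfied equation, take $c_j=0$. For a violated one, choose $c_j$ to match $\sigma(u)$ on its open cell, if it has one. In each cell that is not open, an unobserved coordinate absorbs any discrepancy. Now $x-\tilde x$ is in the column space of $J$, so $x$ agrees with $u$.

*(ii)* Fix $x$. At most one polynomial of degree less than $K$ matches block $l$ of $x$ in more than $(T+K)/2$ places. Call it the *near* polynomial. Let $\hat z_l$ be the vector of its $N$ highest coefficients, with $\hat z_l=0$ if it does not exist.

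The vector $\sum_l\hat z_l$ violates at least $M/2$ equations. For each of them, at least one of the following *links* fails:
$$P_{jl}(x)-P_{j,l-1}(x)=a_j'\hat z_l\quad(1\le l\le L),\qquad P_{jL}(x)-P_{j0}(x)=b_j .$$
Choose one failing link for each violated equation. With probability at least $1-\exp(-2)$, some chosen link has both its cells open. Consider the first such link. Its identity is independent of the pattern on the blocks.

If it is a link of the last kind, then $x$ does not agree with $u$. Indeed, $P_{jL}-P_{j0}$ equals $b_j$ at $\sigma(u)$ and vanishes on the columns of $J$.

Otherwise the link involves some block $l$. Let $F$ be the event that more than $K$ coordinates of this block are observed, and that no polynomial of degree less than $K$, other than the near one, matches $x$ on all of them. We claim that $P(F)\ge1/6$.

Given that more than $K$ coordinates are observed, list them in random order. The first $K$ determine a polynomial. If it is the near one, $F$ holds. If it is not, it matches at most half of the other $T-K$ coordinates. The next observed coordinate then excludes it with probability at least 1/2. This proves the claim.

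Suppose that $F$ occurs and that some block is hidden, so that $l\ne l^*$. If $(x-\sigma(u))^{(u)}=v^{(u)}$ for some $v\in\mathcal W$, the $l$th polynomial of $v$ must be the near one. Since $P_{jl}-P_{j,l-1}$ vanishes at $\sigma(u)$, the link would then hold for $x$. This is a contradiction. Thus $x$ disagrees with probability at least
$$(1-\exp(-2))/6-(2/3)^8>0.1 .\qquad∎$$

**Proof of Theorem 4.** Apply Lemma 7 with $\gamma\le\min\{\varepsilon/50,\delta/4\}$. Let $S_1\ll S_2$ be integers with polynomially many digits, chosen below in this order. Put $\Sigma_0=I+S_2^2JJ'$. Generate independent cases
$$\big(u,\ (S_1\sigma(u)+\xi)^{(u)}\big),\qquad u\sim G_q,\quad\xi\sim N(0,\Sigma_0).$$
To the polynomial precision read by the algorithm, this can be done in polynomial time with negligible error. Run the algorithm with a sufficiently large $R=2^{\mathrm{poly}}$. Then estimate by sampling the probability of the set
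$$\mathcal U=\{u:d(\widehat m,u,S_1\sigma(u),\Sigma_0)\le4^{p+1}\}.$$

*YES case.* Let $m_0=S_1x$, with $x$ as in Lemma 7(i). If $x$ agrees with $u$, then $(x-\sigma(u))^{(u)}=J_ug$ for some $g$. By Cramer's rule we may take $\|g\|\le2^{\mathrm{poly}}$. Hence, for large $S_2$,
$$d(S_1\sigma(u),u,m_0,\Sigma_0)\le S_1^2\|g\|^2/S_2^2\le\gamma^2 .$$
Each generated case is thus within total variation $2\gamma$ of a clean case from $N(m_0,\Sigma_0)$. The two can be coupled so that they have the same pattern. By Markov's inequality, the two samples differ in at most $\varepsilon n$ cases with probability at least $1-2\gamma/\varepsilon$.

The algorithm therefore succeeds with probability at least $2/3-0.04>0.6$. When it does, the triangle inequality gives $G_q(\mathcal U)\ge\delta-\gamma\ge3\delta/4$.

*NO case.* For each $u\in\mathcal U$, take an integer basis of the vectors $g$ that are supported on $u$ and satisfy $g'J=0$. Its entries can be taken to be at most $2^{\mathrm{poly}}$. Since $g'\Sigma_0g=\|g\|^2$, we have
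$$|g'(\widehat m/S_1-\sigma(u))|\le2^{p+1}\|g\|/S_1.\tag{16}$$
Consider all the integer equations $g'x=g'\sigma(u)$ obtained in this way. If they were inconsistent, some $p+1$ or fewer of them would be inconsistent. By Cramer's rule, a combination of these, with integer multipliers at most $2^{\mathrm{poly}}$, would have left side zero and a nonzero integer as right side. For large $S_1$ this contradicts (16).

So the equations have a solution $x$, and this $x$ agrees with every $u\in\mathcal U$. By Lemma 7(ii), $G_q(\mathcal U)\le\gamma\le\delta/4$, whatever vector the algorithm returns.

The two cases are therefore distinguished in randomized polynomial time, and $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎
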